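\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Hs}{\mathcal{H}^*}

\title{\LARGE\bfseries Consensus over Circulant Networks with Limited Capacity:\\
A Short Proof under the Exact Feasibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Yaz{\i}c{\i}o\u{g}lu and Speranzon on consensus over circulant networks with limited capacity. In their setting, each of $n$ nodes has an $\alpha n$-dimensional state, and edges of length $s_\ell$ have capacity $\alpha h_\ell$, where the non-negative integers $h_\ell$ sum to $n-1$. The theorem asserts that rotating one spanning tree gives a feasible design of finite cost, provided that some length with positive capacity generates $\Z_n$. We show that this hypothesis is insufficient, and we give a short proof of the conclusion in every case where it is true. It holds exactly when edges of length $n/2$, if any, have capacity zero and $\sum_{\ell:\,d\nmid s_\ell}h_\ell\ge d-1$ for each divisor $d$ of $n$. Otherwise no feasible design has finite cost. The proof orders the lengths so that $j$ times the $j$th length is nonzero modulo $n$, and then grows the tree one leaf at a time.
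\end{abstract}

\section{Introduction}

The robustness of a noisy consensus network is commonly measured by the steady state variance of its states (e.g., \cite{Young10,Bamieh12}). Yaz{\i}c{\i}o\u{g}lu and Speranzon \cite{YS} asked how to keep this variance small when each edge can carry only a few coordinates of the state. The result that they call their main theorem \cite[Thm.~4.8]{YS} concerns circulant graphs. It builds a design from the rotations of a spanning tree that has a prescribed number of edges of each length. The difficulty is to show that this tree exists. In \cite[Lemma~4.5]{YS}, this is attempted by repeatedly replacing edges of a Hamiltonian path. The replacements are not always possible, and both the lemma and the theorem are false as printed (Example~\ref{ex:false}).

Prescribed edge lengths have also been studied for Hamiltonian paths. There, the divisor condition used below is the hypothesis of the Buratti--Horak--Rosa conjecture \cite{HR09,PP14}. For spanning trees of odd prime order, an edge exchange proof is given in \cite[Sec.~3]{KL11}; as we recall, \cite{HR09} also treats trees, using matroids. For general $n$, the existence of the tree can be deduced from Rado's theorem on independent transversals \cite{Rado42}, applied to the cycle matroid. We therefore claim no novelty for the existence criterion itself.

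In this paper, we obtain the tree without edge exchanges or matroids. The proof rests on a familiar observation from additive number theory: translating a $j$-element subset of $\Z_n$ by $t$ changes its sum by $jt$. Hence, if $jt\neq0$, \emph{every} tree on $j$ nodes can be extended by a leaf edge of length $t$. It only remains to put the lengths in a suitable order. That ordering problem was solved by Ge and Sun \cite{GS17}, and we prove the case we need in a few lines from Hall's marriage theorem.

Our main result, Theorem~\ref{thm:main}, gives the conclusion of \cite[Thm.~4.8]{YS} under a condition that is necessary as well as sufficient. It thus covers every true instance of the printed theorem, as well as instances in which no length generates $\Z_n$. We also give brief proofs of the capacity bounds and the complete graph theorem of \cite{YS}.\footnote{We do not use or reprove the submodularity claim \cite[Thm.~4.9]{YS}. It relies on a result that its authors have since withdrawn \cite{Summers}; see also \cite{AK26}.}

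\section{Preliminaries}

\subsection{Notation}
We write $\Z_+$ for the non-negative integers and $\Z_n$ for the integers modulo $n$, where $n\ge2$. Divisors are positive. Entries of a list are counted with multiplicity.

\subsection{Graph Theory Basics}
Graphs are finite and undirected. A connected graph on $n$ nodes needs $n-1$ edges, and trees are those that attain this bound. We use Hall's marriage theorem \cite{Hall35}: a bipartite graph with sides $X,Y$ of equal size has a perfect matching if every $J\subseteq X$ has at least $|J|$ neighbors in $Y$.

\subsection{Circulant Graphs}
Fix integers $1\le s_1<\dots<s_m\le n/2$, called \emph{lengths}, and let $S=\{\pm s_1,\dots,\pm s_m\}$. The \emph{circulant graph} $(\Z_n,S)$ has node set $\Z_n$, and its edges of \emph{class} $\ell$ are the pairs $\{a,a+s_\ell\}$. Their number is $n_\ell=n$, unless $s_\ell=n/2$, in which case $n_\ell=n/2$. For a subgraph $\cT$ and $\delta\in\Z_n$, the \emph{rotation} $\cT+\delta$ is obtained by adding $\delta$ to every node.

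\begin{defn}[cMAD tree \cite{YS}]
For $h\in\Z_+^m$, an \emph{$h$-tree} is a spanning tree of $(\Z_n,S)$ with exactly $h_\ell$ edges of each class $\ell$. A \emph{cMAD tree} is an $h$-tree whose average distance between nodes is least among all $h$-trees.
\end{defn}

\subsection{Consensus Networks}
Let $\cG$ be a connected graph with Laplacian $L$, whose eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Under the dynamics $\dot x=-Lx+\xi$ with unit white noise $\xi$, the expected population variance in steady state is \cite{Young10,Bamieh12}
\[
\Hs(\cG)=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_i}.
\]
For a disconnected graph, $\Hs(\cG)=\infty$. In a tree $\cT$, the sum $W(\cT)$ of the distances over all unordered pairs of nodes equals $n\sum_{i\ge2}1/\lambda_i$ (see \cite{GM96}), so
\begin{equation}\label{eq:wiener}
\Hs(\cT)=W(\cT)/(2n^2).
\end{equation}
This identity is not needed for Theorem~\ref{thm:main}.

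\section{Problem Formulation}

Let $\cG=(V,E)$ have $n$ nodes and edge capacities $c_e\in\Z_+$. Each of the $k$ coordinates of the state runs consensus on its own spanning subgraph $\cG_i=(V,E_i)$ of $\cG$. The design problem of \cite{YS} is
\begin{equation}\label{eq:prob}
\min_{\cG_1,\dots,\cG_k}\ \sum_{i=1}^k\Hs(\cG_i)
\qquad\text{s.t.}\qquad |\{i: e\in E_i\}|\le c_e\quad\forall e\in E.
\end{equation}
A \emph{finite-cost solution} is a feasible point with finite objective, that is, a family of $k$ connected spanning subgraphs that respects the capacities. This is the meaning of ``solution'' in \cite[Thm.~4.8]{YS}: the construction is presented there as approximate, and is not claimed to be optimal in general.

\section{Main Results}

\subsection{Feasibility Condition}
All the necessary conditions come from one count, the easy direction of the tree packing theorem of Tutte and Nash-Williams \cite{Tutte61,NW61}.

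\begin{lem}\label{lem:partition}
Suppose that \eqref{eq:prob} has a finite-cost solution. For any partition of $V$ into $d$ nonempty parts, the edges between different parts have total capacity at least $k(d-1)$.
\end{lem}
\begin{proof}
Each of the $k$ subgraphs needs at least $d-1$ of these edges to connect the parts.
\end{proof}

The cases $d=2$ and $d=n$ are the minimum cut bound and the total capacity bound of \cite[Thm.~4.1, Cor.~4.2]{YS}. If the total capacity is exactly $k(n-1)$, the same count shows that every finite-cost solution consists of trees and uses every edge to capacity.

\subsection{Special Classes of Graphs}

\subsubsection{Complete Graph}
The following proof condenses the one in \cite{YS}. It is independent of the circulant case.

\begin{theorem}[{\cite[Thm.~4.3]{YS}}]
Let $\cG$ be complete with $n\ge3$ nodes, let $k=\alpha n$ for an integer $\alpha\ge1$, and let all capacities be $2\alpha$. Up to order, the only optimal solution of \eqref{eq:prob} consists of $\alpha$ stars centered at each node.
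\end{theorem}
\begin{proof}
This family is feasible, since it uses each edge $2\alpha$ times. The total capacity is $k(n-1)$, so every finite-cost solution consists of trees and uses every edge to capacity. A tree has $n-1$ pairs at distance $1$, and the other pairs are all at distance $2$ exactly when it is a star. By \eqref{eq:wiener}, the optimal solutions are therefore the feasible families of stars. If such a family has $\sigma_u$ stars centered at $u$, then $\sigma_u+\sigma_v=2\alpha$ for all $u\ne v$. The three equations on a triangle containing $u$ give $\sigma_u=\alpha$.
\end{proof}

\subsubsection{Circulant Graphs}
We first order the lengths and then grow the tree. The first lemma is the sufficiency part of \cite[Thm.~2]{GS17} for cyclic groups, with a shorter proof. Say that an integer $t$ \emph{fits} the position $j\in\{1,\dots,n-1\}$ if $n\nmid jt$.

\begin{lem}\label{lem:order}
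Suppose that a list of $n-1$ integers has, for each divisor $d$ of $n$, at least $d-1$ entries not divisible by $d$. Then it can be ordered as $t_1,\dots,t_{n-1}$ so that each $t_j$ fits $j$.
\end{lem}
\begin{proof}
Let $J$ be a nonempty set of positions, and put $g=\gcd(J\cup\{n\})$ and $d=n/g$. Since $J$ consists of multiples of $g$, we have $|J|\le d-1$. If $t$ fits no position in $J$, then $n\mid gt$, that is, $d\mid t$. Thus at least $d-1\ge|J|$ entries fit some position in $J$, and Hall's theorem gives the ordering.
\end{proof}

\begin{lem}\label{lem:grow}
If $t_j$ fits $j$ for $j=1,\dots,n-1$, then there is a tree with node set $\Z_n$ whose edges have the form $\{a_j,a_j+t_j\}$, $j=1,\dots,n-1$.
\end{lem}
\begin{proof}
Start from a single node. Suppose that the current tree has node set $A$, with $|A|=j<n$. The sums of the elements of $A+t_j$ and of $A$ differ by $jt_j\ne0$ in $\Z_n$. These sets are therefore different and of equal size, so $a_j+t_j\notin A$ for some $a_j\in A$. Attach $a_j+t_j$ to $a_j$ as a new leaf.
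\end{proof}

\begin{algorithm}[ht]
\KwData{A circulant graph $(\Z_n,S)$, a vector $h\in\Z_+^m$, and an integer $\alpha\ge1$}
Choose a cMAD tree $\cT$ for $h$\;
Return $\alpha$ copies of $\cT+\delta$ for each $\delta\in\Z_n$\;
\caption{The rotation construction of \cite{YS}}\label{alg:rot}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cG=(\Z_n,S)$, and let $k=\alpha n$ for an integer $\alpha\ge1$. Let the edges of class $\ell$ have capacity $\alpha h_\ell$, where $h\in\Z_+^m$ and $\sum_\ell h_\ell=n-1$. The following are equivalent.
\begin{enumerate}
\item[(a)] We have $h_\ell=0$ whenever $s_\ell=n/2$, and
\begin{equation}\label{eq:div}
\sum_{\ell:\ d\nmid s_\ell}h_\ell\ \ge\ d-1\qquad\text{for every divisor $d$ of $n$.}
\end{equation}
\item[(b)] A cMAD tree exists, and for any choice of it Algorithm~\ref{alg:rot} returns a finite-cost solution of \eqref{eq:prob}.
\item[(c)] Problem \eqref{eq:prob} has a finite-cost solution.
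\end{enumerate}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Apply Lemmas~\ref{lem:order} and~\ref{lem:grow} to the list with $h_\ell$ copies of each $s_\ell$. This gives an $h$-tree, so a cMAD tree exists. Now let $\cT$ be any $h$-tree. Its rotations are $h$-trees, and so they use no edge of length $n/2$. In any other class $\ell$, each edge is $\{a,a+s_\ell\}$ for a unique $a$. Hence each of the $h_\ell$ edges of $\cT$ in this class is carried onto a given edge $e$ of the class by exactly one rotation. The algorithm therefore uses $e$ exactly $\alpha h_\ell=c_e$ times.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Partition $\Z_n$ by residues modulo a divisor $d$ of $n$. An edge of class $\ell$ joins different parts exactly when $d\nmid s_\ell$. Lemma~\ref{lem:partition}, divided by $\alpha$, gives
\[
n(d-1)\ \le\sum_{\ell:\ d\nmid s_\ell}n_\ell h_\ell\ \le\ n\sum_{\ell:\ d\nmid s_\ell}h_\ell ,
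\]
which proves \eqref{eq:div}. For $d=n$ the sums include every class and the two ends are equal. Thus $h_\ell=0$ whenever $n_\ell<n$.
\end{proof}

The rotation count is the one in \cite[Lemma~4.6]{YS}. It is the classical method of differences, which is applied to Hamiltonian paths in \cite{PP14}.

\begin{remark}
Even Hall's theorem can be avoided, using a condensed form of the argument of Ge and Sun \cite{GS17}. In Lemma~\ref{lem:order}, place some of the entries in distinct positions that they fit, maximizing the sum of the occupied positions. Suppose that some position is vacant, and let $i$ be the least one. By maximality, any entry $t$ that fits $i$ already occupies some position $j$.

We claim that $i\mid j$. Otherwise the position $g=\gcd(i,j)<i$ holds an entry $u$. Since $g$ is an integer combination of $i$ and $j$, this entry fits $i$ or $j$. If it fits $i$, move it there. If not, move $t$ to $i$ and $u$ to $j$. In both cases the sum increases by $i-g$, a contradiction.

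Now put $d=n/\gcd(i,n)$. At least $d-1$ entries are not divisible by $d$, and all of them fit $i$. By the claim, they occupy multiples of $i$ other than $i$ itself. There are at most $d-2$ such positions, so no position can be vacant.
\end{remark}

\subsection{Optimality and Complexity of Algorithm~\ref{alg:rot}}
Suppose that the conditions of Theorem~\ref{thm:main} hold. The total capacity is then $k(n-1)$, so every finite-cost solution consists of trees. Let $\cT^{\mathrm{MAD}}$ minimize the average distance among all spanning trees of $\cG$, and let $\mathrm{OPT}$ be the value of \eqref{eq:prob}. By \eqref{eq:wiener} and Theorem~\ref{thm:main}, the bounds stated in \cite{YS} hold:
\[
k\,\Hs(\cT^{\mathrm{MAD}})\ \le\ \mathrm{OPT}\ \le\ k\,\Hs(\cT^{\mathrm{cMAD}}).
\]
The proof also shows that any $h$-tree gives a finite-cost solution. It finds one in time polynomial in $n$, using one bipartite matching and $n-1$ leaf attachments. We make no such claim for finding a cMAD tree.

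\section{Numerical Examples}

The generator hypothesis of \cite[Thm.~4.8]{YS} asks that $h_\ell\ge1$ for some $s_\ell$ coprime to $n$. It is neither sufficient nor necessary.

\begin{example}\label{ex:false}
Take $n=9$, lengths $(1,3)$ and $h=(1,7)$. All hypotheses of \cite[Lemma~4.5, Thm.~4.8]{YS} hold. The edges of length $3$ form three triangles, so a tree contains at most six of them, and no $h$-tree exists. Moreover, the cut around $\{0,3,6\}$ has capacity $6\alpha<9\alpha=k$, so no solution has finite cost. Condition \eqref{eq:div} fails at $d=3$.
\end{example}

\begin{example}
Take $n=12$, lengths $(3,4)$ and $h=(3,8)$. Neither length generates $\Z_{12}$, but condition~(a) holds. One run of the construction, starting from node $0$, is as follows.
\[
\begin{array}{c|ccccccccccc}
j&1&2&3&4&5&6&7&8&9&10&11\\\hline
t_j&4&4&3&4&4&3&4&4&3&4&4\\
a_j&0&4&0&3&7&3&6&10&6&9&1\\
\text{new leaf}&4&8&3&7&11&6&10&2&9&1&5
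\end{array}
\]
The twelve rotations of this tree use each edge of length $3$ three times and each edge of length $4$ eight times.
\end{example}

\section{Conclusion}
For circulant networks with $k=\alpha n$ and capacities $\alpha h_\ell$, where the $h_\ell\in\Z_+$ sum to $n-1$, the rotation construction of \cite{YS} gives a finite-cost solution whenever one exists. The generator hypothesis of the original theorem must be replaced by condition~(a) of Theorem~\ref{thm:main}. Under that condition, the lengths can be ordered in advance so that a growing tree always admits its next leaf.

\end{document}
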